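\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,float,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newcommand{\G}{\Gamma}
\newcommand{\F}{\mathcal F}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\lZ}{\underline Z}
\newcommand{\uZ}{\overline Z}
\newcommand{\lC}{\underline C}
\newcommand{\uC}{\overline C}

\title{One inequality for both certificates of a regional posterior summary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior on many models can be reported as a short union of regions, even when the regional weights are known only within intervals. Li, Nguyen, and Lu certify such a report in two ways: they bound the mass it omits, and they bound the distance of its complexity from the minimum. Their proof makes a separate comparison of probability ratios for each certificate. We derive both certificates from one linear inequality, whose proof takes one line. Evaluated at the set that the report omits, it gives the mass certificate. Evaluated at an optimal set, it is exactly the constraint of the problem that supplies the lower complexity bound. The argument is self-contained and proves their theorem under its original assumptions, including total-variation control, exact optimality, and adaptive stopping.
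\end{abstract}

\section{Introduction}

When posterior support is divided among many similar models, a few regions of model space can say more than a long list of models. Given a posterior $\Pi$ on a finite space $\G$, a family $\mathcal A$ of permitted unions of regions, and a complexity $C$, \citet{li2026} seek a union attaining
\[
 C^*_\epsilon=\min\{C(A):A\in\mathcal A,\ \Pi(A)\ge1-\epsilon\},
 \qquad 0\le\epsilon<1.
 \tag{P}\label{eq:problem}
\]
Their method, Adaptive Regional Selection (ARS), sees only a coarse partition of $\G$ and an interval for the weight of each part. It solves a conservative problem to find a union and an optimistic problem to bound $C^*_\epsilon$ from below. Their main result \citep[Theorem~2]{li2026} states that both answers are correct whenever the intervals are.

The two problems use opposite interval endpoints, and this has led to two arguments. The idea of this note is that only one is needed. Upper endpoints on a set and lower endpoints off it limit how probable the set can be. The optimistic problem uses this fact for the \emph{retained} set, and the conservative problem uses it for the \emph{omitted} set. We therefore state the fact once, for an arbitrary set and an arbitrary probability level, and substitute twice.

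The resulting proof has two simplifications.
\begin{enumerate}
\item \emph{A single comparison.} The true weights are compared with their intervals in one display, \eqref{eq:chain}. The conservative problem needs no estimate of its own.
\item \emph{No analysis of ratios.} That display is linear and already has the form of the optimistic constraint. The only division is the one that defines the reported omitted-mass bound.
\end{enumerate}
The original proof is itself short and elementary, so the saving is modest in absolute terms. Our contribution is the reduction of its two halves to one statement. The theorem belongs to \citet{li2026}.

\subsection{Related work}

The only earlier proof of the full theorem that we know is in \citet[Appendices~A.1 and~A.4]{li2026}. Table~\ref{tab:proofs} compares it with ours. We keep their device of passing from a union to the frontier nodes that meet it, their count of descendant complexities, and their treatment of integer gaps and saved outputs. They also use linear margins at the fixed tolerance $\epsilon$, on a fully exposed partition, for a separate result on sufficient precision (their Proposition~4).

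\begin{table}[H]
\centering
\caption{Steps that differ between the two proofs.}
\label{tab:proofs}
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}L{.22\textwidth}L{.37\textwidth}L{.34\textwidth}@{}}
\toprule
Step & \citet{li2026} & This note\\
\midrule
Main tool & Monotonicity of $o/(r+o)$ in each of its arguments. & The linear inequality \eqref{eq:chain}.\\
Optimistic constraint & Bound a ratio of endpoints by the true omitted mass, then return to the constraint. & Substitute an optimal set.\\
Omitted-mass bound & Bound the true omitted mass by a second ratio, with endpoints reversed. & Substitute the omitted set and divide once.\\
Total variation & Evaluate an $\ell^1$ sum in a separate derivation. & Read off the mass removed by conditioning.\\
\bottomrule
\end{tabular}
\end{table}

The principle behind \eqref{eq:chain} is classical. \citet{derobertis1981} study measures lying between a lower measure $L$ and an upper measure $U$. After normalization, such a measure gives an event $E$ probability at most $U(E)/\{U(E)+L(E^c)\}$; see \citet[Section~2.2]{wang2025} for this formula. Inequality~\eqref{eq:chain} is that bound with its denominator cleared, applied to a cover by frontier regions. Obtaining a lower probability from the upper probability of the complement is likewise standard \citep{dempster1967,walley1991}.

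Search algorithms have used the same bounds. \citet[Section~10]{henrion1991} converts bounds on unnormalized weights in a search tree into bounds on posterior probabilities. \citet[Proposition~1]{lin2026} certify retained attention mass on a tree, again through monotonicity of a ratio. In optimization, the conservative and optimistic constraints correspond to requiring an interval inequality for all, or for some, values of its coefficients \citep{hladik2013}. Our proof invokes none of these results.

\subsection{Organization of the paper}

Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:selection} states the selection problems and the theorem, and Section~\ref{sec:discussion} concludes. Appendix~\ref{app:proof} contains the complete proof and a numerical illustration.

\section{Posterior summaries on a partition tree}
\label{sec:setting}

\subsection{Posterior and truncation}

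The definitions follow \citet{li2026}, with conditioning on the data left implicit. Each state $\gamma$ of the finite set $\G$ has a weight $s(\gamma)>0$. For $A\subseteq\G$, put $Z(A)=\sum_{\gamma\in A}s(\gamma)$ and $\Pi(A)=Z(A)/Z(\G)$. For nonempty $A$, the truncated posterior is $\Pi^A(E)=\Pi(E\cap A)/\Pi(A)$. The total-variation distance between two distributions on $\G$ is
\[
 \TV(Q,P)=\tfrac12\sum_{\gamma}\lvert P(\gamma)-Q(\gamma)\rvert
 =\sum_{\gamma}\max\{P(\gamma)-Q(\gamma),0\},
\]
that is, the mass lost in passing from $P$ to $Q$. The two sums agree because the differences add to zero.

\subsection{Regions and their complexity}

Every node $v$ of a rooted tree carries a nonempty region $R_v\subseteq\G$ with weight $Z_v=Z(R_v)$. The root carries $\G$, and the regions of the children of a node partition its region. Thus the regions of the leaves $\mathcal L$ partition $\G$, and $R_v$ is the union of the regions of the leaves $\mathcal L(v)$ at or below $v$.

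Each leaf has a complexity $c_v\ge0$. The candidate sets and their complexities are
\[
 A_J=\bigcup_{v\in J}R_v,\qquad
 \mathcal A=\{A_J:J\subseteq\mathcal L\},\qquad
 C(A_J)=\sum_{v\in J}c_v.
 \tag{1}
\]
A candidate is \emph{feasible} if its probability is at least $1-\epsilon$. The minimum in \eqref{eq:problem} is attained, since $\mathcal A$ is finite and $\G$ is feasible. Each node also has a descendant bound $\underline c_v\ge0$, which is \emph{valid} if $\underline c_v\le C(A_J)$ for every nonempty $J\subseteq\mathcal L(v)$.

\section{Selection from regional intervals}
\label{sec:selection}

\subsection{The two selection problems}

At update $k$, the search holds a \emph{frontier} $\F^{(k)}$, which is a set of nodes whose regions partition $\G$, and a set $\mathcal E^{(k)}\subseteq\F^{(k)}\cap\mathcal L$ of eligible leaves. For each recorded node, including every frontier node, it stores an interval $[\lZ_v^{(k)},\uZ_v^{(k)}]\subset[0,\infty)$. For $S\subseteq\F^{(k)}$, let $\lZ^{(k)}(S)$ and $\uZ^{(k)}(S)$ be the sums of the lower and upper endpoints over $S$.

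We drop the superscript $(k)$ when the update is fixed. The \emph{conservative} and \emph{optimistic} problems are, respectively,
\begin{align}
 \uC&=\min\Bigl\{\sum_{v\in S}c_v:\ \varnothing\ne S\subseteq\mathcal E,\quad
 (1-\epsilon)\uZ(\F\setminus S)\le\epsilon\lZ(S)\Bigr\},
 \tag{2}\label{eq:conservative}\\
 \lC&=\min\Bigl\{\sum_{v\in S}\underline c_v:\ \varnothing\ne S\subseteq\F,\quad
 (1-\epsilon)\lZ(\F\setminus S)\le\epsilon\uZ(S)\Bigr\},
 \tag{3}\label{eq:optimistic}
\end{align}
where $\min\varnothing=+\infty$. A solution $J$ of \eqref{eq:conservative} is reported with the bound
\[
 \zeta=\frac{\uZ(\F\setminus J)}{\lZ(J)+\uZ(\F\setminus J)}\quad\text{if }J\ne\F,
 \qquad \zeta=0\quad\text{if }J=\F.
 \tag{4}
\]
The search also keeps a \emph{saved record} $(J_k,\lC_k,\uC_k,\zeta_k)$. Here $\lC_k=\max_{j\le k}\lC^{(j)}$, and $(J_k,\uC_k,\zeta_k)$ is the output of an update $j\le k$ with the smallest $\uC^{(j)}$. Until some conservative problem has been feasible, $J_k=\varnothing$.

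\subsection{Guarantees and scope}

The \emph{joint-coverage event} is
\[
 \mathcal G=\bigl\{\lZ_v^{(k)}\le Z_v\le\uZ_v^{(k)}
 \text{ for every update $k$ and every node $v$ recorded by then}\bigr\}.
\]
Stored intervals arise from deterministic and stochastic intervals by intersection and by parent--child interval sums and differences. These operations preserve containment of the true weights, so the assumptions below give $\Pr(\mathcal G)\ge1-\delta$. Appendix~\ref{app:main} proves the theorem.

\begin{theorem}[Mass and complexity certificates; \citealp{li2026}]
\label{thm:main}
Suppose that (i)~the tree is finite, with nonnegative additive leaf complexities; (ii)~all deterministic weight bounds and all descendant bounds are valid; and (iii)~the stochastic intervals cover their targets simultaneously with probability at least $1-\delta$. On $\mathcal G$, the following statements hold for every update $k$ with $\uC^{(k)}<\infty$ and every solution $J^{(k)}$ of \eqref{eq:conservative}.
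\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The reported bound controls the truncation error:
\[
 \TV(\Pi^{A_{J^{(k)}}},\Pi)=1-\Pi(A_{J^{(k)}})\le\zeta^{(k)}\le\epsilon.
\]
\item The two problems bracket the minimum complexity:
\[
 \lC^{(k)}\le C^*_\epsilon\le C(A_{J^{(k)}})=\uC^{(k)},\qquad
 0\le C(A_{J^{(k)}})-C^*_\epsilon\le\uC^{(k)}-\lC^{(k)}.
\]
If all candidate complexities lie in $h\mathbb Z$ for some $h>0$ and $\uC^{(k)}-\lC^{(k)}<h$, then $A_{J^{(k)}}$ solves \eqref{eq:problem}.
\end{enumerate}
Both statements also hold for the saved record whenever $J_k\ne\varnothing$, and in particular at an adaptively chosen final update.
\end{theorem}

\emph{Scope.} As in the original theorem, coverage is an assumption. \citet{li2026} construct intervals that satisfy it in a separate result, which we neither use nor reprove. Once $\mathcal G$ occurs, the argument is deterministic and does not depend on how nodes were expanded or sampled. The cases $\epsilon=0$, zero lower endpoints, and zero complexities are all included. ARS stores bounded intervals, but the proof also allows infinite upper endpoints under the convention $0\cdot\infty=0$, because the constraint in \eqref{eq:conservative} forces $\uZ(\F\setminus J)<\infty$.

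\section{Discussion}
\label{sec:discussion}

The two certificates express the same limit on the probability of a set. Mass is certified because the omitted set cannot be too probable. Complexity is certified because a cheap set cannot be probable enough. The limit uses only a partition with valid intervals, and the tree enters the proof only when complexities are counted. The argument therefore carries over to any complexity satisfying $C(A)\ge\sum_{v\in\F:\,R_v\cap A\ne\varnothing}\underline c_v$, with $C(A_S)$ as the conservative objective. It does not address whether a given computational budget will make the intervals narrow enough to close the gap.

\appendix

\section{Proof of the main result}
\label{app:proof}

\subsection{Mass and complexity certificates}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\mathcal G$ and fix an update. For any $A\subseteq\G$, let $S(A)=\{v\in\F:R_v\cap A\ne\varnothing\}$. These regions cover $A$, and the other frontier regions are disjoint subsets of $A^c$. So for $0\le t\le\Pi(A)$,
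\[
 t\,\lZ(\F\setminus S(A))\ \le\ t\,Z(A^c)\ \le\ (1-t)\,Z(A)\ \le\ (1-t)\,\uZ(S(A)),
 \tag{A.1}\label{eq:chain}
\]
where the middle step is $t\le\Pi(A)$ rearranged.

(a) \emph{Take $A=A_J^c$ and $t=\Pi(A_J^c)$.} Conditioning on $A_J$ removes the mass $t$ outside $A_J$ and lowers no probability inside it, so $\TV(\Pi^{A_J},\Pi)=t$. If $J=\F$, then $t=\zeta=0$. Otherwise put $l=\lZ(J)$ and $u=\uZ(\F\setminus J)>0$. Since $S(A)=\F\setminus J$, inequality \eqref{eq:chain} and the constraint in \eqref{eq:conservative} read
\[
 t(l+u)\le u\le\epsilon(l+u).
\]
Dividing by $l+u$ gives $t\le\zeta\le\epsilon$.

(b) \emph{Take $A$ optimal for \eqref{eq:problem} and $t=1-\epsilon$.} Then $S(A)\ne\varnothing$, and \eqref{eq:chain} is the constraint in \eqref{eq:optimistic} for $S(A)$. The sets $A\cap R_v$, $v\in S(A)$, partition $A$ into nonempty unions of leaf regions below the respective nodes $v$. As $A_J$ is feasible by (a),
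\[
 \lC\le\sum_{v\in S(A)}\underline c_v\le\sum_{v\in S(A)}C(A\cap R_v)=C^*_\epsilon\le C(A_J)=\uC.
\]
Hence $C(A_J)-C^*_\epsilon$ lies in $[0,\uC-\lC]$, and it is zero if it is a multiple of some $h>\uC-\lC$.

The proof of $\lC\le C^*_\epsilon$ did not use $J$, so it holds at every update and gives $\lC_k\le C^*_\epsilon$. The rest of the saved record is the output of a single update, to which (a) and (b) apply.
\end{proof}

\subsection{Illustration of the two substitutions}

\begin{example}[An unexpanded node]
Let the root have children $1,2,3$, where $1$ and $2$ are leaves and $3$ has leaf children $3a$ and $3b$. Give the leaves $1,2,3a,3b$ the weights $85,7,6,2$ and the complexities $1,3,1,1$. Take $\epsilon=.1$, $\F=\{1,2,3\}$, and $\mathcal E=\{1,2\}$, with frontier intervals $[84,86]$, $[6,8]$, $[7,9]$ and descendant bounds $1,3,1$.

The only selection satisfying \eqref{eq:conservative} is $J=\{1,2\}$, so $\uC=4$ and $\zeta=1/11$. Its omitted set is $R_3$, with $t=.08$, and \eqref{eq:chain} becomes
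\[
 .08\times90\le.08\times92\le.92\times8\le.92\times9.
\]
The outer inequality is $t\le\zeta$ with the denominator cleared.

The optimal set is $R_1\cup R_{3a}$, of complexity two, and it uses a leaf that the search has not exposed. It meets the frontier nodes $1$ and $3$. At $t=.9$, \eqref{eq:chain} becomes
\[
 .9\times6\le.9\times9\le.1\times91\le.1\times95.
\]
The outer inequality is the constraint in \eqref{eq:optimistic} for $\{1,3\}$. No single node satisfies that constraint, so $\lC=C^*_\epsilon=2$.
\end{example}

\end{document}
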